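# THE PRICE OF ERROR CONTROL IN CONSISTENT VARIABLE SELECTION FOR HIGH-DIMENSIONAL LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the non-zero coefficients of a linear model with a fixed $n\times p$ design must be if one procedure is to select the true model consistently and also control the familywise error rate over all $k$-sparse vectors. For every normalized design with $p\ge4n$ they must be at least of order $k^{3/4}/n$. For $p$ polynomial in $n$, a stepdown procedure on a suitable two-level design attains this price up to a factor $(\log p)^{1/4}$, also for non-Gaussian errors of bounded variance. Thus error control can be free up to sparsity about $n^{2/3}$, and never beyond. For independent Gaussian predictors we find the exact limit of the optimal recovery probability. There the critical sparsity is only $n^{1/2}$.

*Key words and phrases*: familywise error rate, stepdown procedure, variable selection, high-dimensional linear model, supersaturated design.

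**1. Introduction.** A multiple testing procedure used for variable selection has two tasks. It should rarely report an irrelevant variable, however weak the relevant ones are. It should also find exactly the relevant variables when they are strong. We study what the first task costs in terms of the second in the model

$$\mathbb Y=\mathbb X\beta+\varepsilon,\tag{1}$$

where $\mathbb X$ is a fixed $n\times p$ matrix with columns $X_j$. Until Section 2.2 the errors are i.i.d. $N(0,\sigma^2)$ with $\sigma$ known. Throughout, $p\ge4n$ and $1\le k\le n$, and both may depend on $n$. Let $I_0$ be the support of $\beta$, and set

$$B_k=\{\beta:|I_0|\le k\},\qquad B_k(t)=\{\beta\in B_k:|\beta_j|\ge t\text{ for }j\in I_0\}.$$

A selection procedure $\hat I$, possibly randomized, has *level* $\alpha$ if

$$\sup_{\beta\in B_k}\mathbb P_\beta(\hat I\not\subset I_0)\le\alpha,\tag{2}$$

and it is *consistent on* $B_k(t)$ if

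$$\inf_{\beta\in B_k(t)}\mathbb P_\beta(\hat I=I_0)\to1\quad\text{as }n\to\infty.\tag{3}$$

Property (3) alone holds for $t\asymp\sigma\sqrt{\log(p)/n}$ under sparse eigenvalue conditions [21], which allow $k$ of order $n/\log p$. Furmańczyk [11] studied both properties for stepdown procedures when $|I_0|$ is fixed. He used Bühlmann's $p$-values [6], in which a deterministic allowance for bias is subtracted from a corrected ridge estimator. For this and related estimators ([14], [22]; see [23] for stepdown versions), the allowance needed over $B_k$ is typically of order $\sigma k\log(p)/n$. It dominates once $k$ exceeds about $\sqrt n$. The sample splitting method of [19] needs no allowance, but its validity rests on the screening step missing no relevant variable.

Several results suggest that $\sqrt n$ is a real limit. For random designs with unknown covariance and noise level, and $k\le p^\gamma$ with $\gamma<1/2$, confidence intervals valid over $B_k$ have length at least of order $k\log(p)/n$, even at much sparser vectors ([8]; see also [20]). With a Gaussian design and adversarial noise, selection at the noise level requires $n\gtrsim k^2$ [9]. Over convex symmetric parameter sets, a data-driven allowance gains little [1]. The obstruction disappears if errors are averaged over a random design of known covariance [8], but that does not give (2) for the observed design.

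We show that for (2) and (3) together the true limit is $n^{2/3}$, and that reaching it requires correlated columns.

Our procedure estimates the allowance from a lack-of-fit statistic. Call a matrix $M$ an *$(s,\delta)$-isometry* if $\big|\|Mb\|_2^2-\|b\|_2^2\big|\le\delta\|b\|_2^2$ for all $s$-sparse $b$. Take two disjoint subsamples $(\mathbb X^{(i)},\mathbb Y^{(i)})$ of sizes $n_i$, $i=1,2$. We use the following assumptions:

(A) $\mathbb X^{(1)}/\sqrt{n_1}$ is a $(3k,1/8)$-isometry.

(B) There are an orthogonal projection $\Pi$ of rank $D$ and numbers $m>0$, $\delta\le1/8$ such that $\Pi\mathbb X^{(2)}/\sqrt m$ is a $(2k,\delta)$-isometry.

(C) There are vectors $w_j$ with $\|w_j\|_2\le\omega$ and $\|\mathbb X^{(2)\prime}w_j-e_j\|_\infty\le\mu$ for $j=1,\dots,p$.

Put $L=(1-\delta)^{-3/2}\sqrt{k/m}$ and $v=\omega+\mu L$, and choose $\alpha',\alpha''\in(0,1)$.

*Step 1 (screening).* Let $M=\mathbb X^{(1)}/\sqrt{n_1}$, $y=\mathbb Y^{(1)}/\sqrt{n_1}$ and $\lambda=8\sigma\sqrt{\log(p)/n_1}$. Let $T(z)$ keep those of the $k$ largest entries of $z$ that exceed $\lambda$, all in absolute value, and set the others to zero. Starting from $b=0$, repeat

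$$b\leftarrow T\big(b+M'(y-Mb)\big)$$

$\lceil\log_2(2+2\|y\|_2/\lambda)\rceil$ times. Let $S$ be the support of the result.

*Step 2 (lack of fit).* Let $\tilde\beta$ minimize $\|\Pi(\mathbb Y^{(2)}-\mathbb X^{(2)}b)\|_2^2/\sigma^2$ over $b$ supported in $S$, and let $Q$ be the minimum. Write $F_{d,u}$ for the c.d.f. of the $\chi^2$ law with $d$ degrees of freedom and non-centrality $u$. Set

$$\hat\rho^2=\min\{u\ge0:F_{D-|S|,u}(Q)\le\alpha'\},\qquad\hat\Delta=\sigma\mu L\hat\rho.\tag{4}$$

*Step 3 (testing).* For $j\in S$ put

$$\hat\beta_j=\tilde\beta_j+w_j'(\mathbb Y^{(2)}-\mathbb X^{(2)}\tilde\beta),\qquad\pi_j=2\Big(1-\Phi\Big(\frac{(|\hat\beta_j|-\hat\Delta)_+}{\sigma v}\Big)\Big),\tag{5}$$

where $\Phi$ is the standard normal c.d.f. The set $\hat I$ consists of the indices rejected by Holm's stepdown procedure [12] with thresholds $\alpha''/(|S|+1-i)$, $i=1,\dots,|S|$.

Step 1 is a form of iterative hard thresholding ([4], [16]), and the splitting follows [19]. Confidence radii based on residuals appear in [3] and [17]. Formula (5) is that of [6] and [11] with a random allowance and with weights as in [14].

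Section 2 contains a lower bound for all designs (Theorem 1), upper bounds for Gaussian errors (Proposition 3, Theorems 5 and 6), the exact answer for independent predictors (Theorem 7), and the non-Gaussian case (Theorem 9). Section 3 compares the designs. The proofs are collected in the Appendix.

## 2. Main results

**2.1. Gaussian model.** The first result assumes nothing about the design except its normalization.

THEOREM 1. *Let $\|X_j\|_2^2\le n$ for all $j$. Put $\varrho=\max_{j\ne l}|X_j'X_l|/n$ and*

$$\eta=\min\{(2/k)^{1/2},\ \varrho+p^{-1/2}+k^{-1}\}.$$

*For at least half of the indices $j$, every procedure of level $\alpha$ satisfies*

$$\mathbb P_{te_j}(\hat I=\{j\})\le\alpha+\frac{64\,\eta\,n^2t^2}{\sigma^2k}\quad\text{for all }t>0.\tag{6}$$

*In particular, if a procedure of level $1/2$ is consistent on $B_k(t)$, then $t\ge\sigma k^{3/4}/(14n)$ for large $n$.*

REMARK 2. The true model in (6) has one variable. The cost therefore comes from the class over which errors are controlled. The proof uses only that $\mathbb P_\beta(\hat I=\{j\})\le\alpha$ when $\beta\in B_k$ and $\beta_j=0$, so (6) also holds for procedures that control the false discovery rate.

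For nearly orthogonal designs, with $\varrho=n^{-1/2+o(1)}$, and for $k\ge\sqrt n$, inequality (6) forces the larger signal $t\ge\sigma k^{1/2}n^{-3/4-o(1)}$.

To describe the power of Steps 1–3, put

$$G(u)=\min_{D-k\le d\le D}F_{d,0}\big(F_{d,u}^{-1}(\alpha')\big).$$

PROPOSITION 3. *Under* (B) *and* (C), *the procedure has level $\alpha'+\alpha''$. If also* (A) *holds, $u\ge0$, and*

$$t\ge\max\big\{2\lambda,\ \sigma\mu L\sqrt u+2\sigma v\sqrt{2\log(k/\alpha'')}\big\},\tag{7}$$

*then $\mathbb P_\beta(\hat I=I_0)\ge G(u)-\alpha''-1/p$ for all $\beta\in B_k(t)$.*

The value $G(u)$ approaches one when $u$ is a large multiple of $\sqrt D$. A good design should therefore place a fixed share of every column in a subspace of the smallest dimension that (B) permits. Replicating runs does this.

EXAMPLE 4 (replicated design). Let $p\le n^a$ for a constant $a$, and let $k\log p=o(n)$. We use two matrices with entries $\pm1$, whose existence is recalled in the Appendix:

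(a) a $D\times p$ matrix $U$ with $D\asymp k\log(p/k)$ such that $U/\sqrt D$ is a $(3k,1/8)$-isometry;

(b) an $N\times p$ matrix $V$ with $n/6<N\le n/3$ such that $|V_j'V_l|\le C_a\sqrt N$ for $j\ne l$.

Let $r=2\lfloor n/(6D)\rfloor$. The matrix $\mathbb X^{(1)}$ consists of $r$ copies of $U$. The matrix $\mathbb X^{(2)}$ consists of $r$ further copies of $U$ and one copy of $V$. The remaining rows have arbitrary signs and are not used.

Let $\Pi$ average over the $r$ copies and annihilate the coordinates belonging to $V$. Let $w_j$ equal $V_j/N$ on those coordinates and zero elsewhere. Then (A)–(C) hold with $m=rD$, $\delta=1/8$, $\omega=N^{-1/2}$ and $\mu=C_aN^{-1/2}$.

THEOREM 5. *Let $p\le n^a$, $k\log p=o(n)$, and let $h_n\to\infty$ arbitrarily slowly. For the design of Example 4, the stepdown procedure with $\alpha'=h_n^{-2}$ and $\alpha''=p^{-6}$ has level $o(1)$. It is consistent on $B_k(t)$ whenever*

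$$t\ge C\sigma\Big(\sqrt{\frac{\log p}n}+h_n\frac{k^{3/4}\log^{1/4}(p/k)}n\Big),\tag{8}$$

*where $C$ depends only on $a$.*

For an orthogonal design, the threshold for (3) alone is $\sigma(\sqrt{2\log p}+\sqrt{2\log k})/\sqrt n$ (see [7]). Slightly below $k=n^{2/3}$, error control need not change even this constant.

THEOREM 6. *Let $p\le n^a$, $k^3\log p=o(n^2)$, and fix $\vartheta\in(0,1]$. There are designs with entries $\pm1$ and a procedure of level $o(1)$ which is consistent on $B_k(t)$ for*

$$t=(1+\vartheta)\,\sigma\,\frac{\sqrt{2\log p}+\sqrt{2\log k}}{\sqrt n}.$$

For independent predictors we determine the optimal recovery probability

$$\Psi_\alpha(\mathbb X,k,t)=\sup_{\hat I\text{ of level }\alpha}\ \inf_{\beta\in B_k(t)}\mathbb P_\beta(\hat I=I_0).$$

The design is drawn once and is then treated as fixed.

THEOREM 7. *Let $\mathbb X$ have i.i.d. $N(0,1)$ entries. Assume that $n^{1+1/a}\le p\le n^a$, $k/\sqrt n\to\infty$ and $k\log p=o(n)$. Fix $\alpha\in(0,1)$ and $x>0$, and let*

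$$t^2=2\sqrt2\,x\,\sigma^2\,\frac{k\log(p/n)}{n^{3/2}}.\tag{9}$$

*Then $\Psi_\alpha(\mathbb X,k,t)\to\Phi\big(x-\Phi^{-1}(1-\alpha)\big)$ in probability. The limit is attained by the procedure of Steps 1–3.*

REMARK 8. The least favourable alternative explanation in Theorem 7 replaces one relevant variable by $k$ weak ones. Asymptotically its only trace is a relative increase of order $n^{-1/2}$ in the error variance (see (17) below). A related effect in signal detection is described in [13]. Knowledge of $\sigma$ is thus essential in Theorem 7. The next result shows that an upper bound on $\sigma$ is enough for replicated designs.

**2.2. Non-Gaussian model.** Now let the errors be i.i.d. with mean zero and variance at most $\sigma^2$. In (2) and (3) the supremum and the infimum also run over all such error laws. Theorem 1 remains true because the normal law is among them.

THEOREM 9. *Let $p\le n^a$, $k\le n^{1-1/a}$ and $h_n\to\infty$. There are designs with entries $\pm1$ and a stepdown procedure of level $o(1)$ which is consistent on $B_k(t)$ whenever* (8) *holds, with $C$ depending only on $a$.*

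**3. Comparison of designs.** Table 1 lists the term that error control adds to $\sqrt{\log(p)/n}$ in the required value of $t/\sigma$. It also gives the sparsity at which the two terms have the same order. We take $n^{1+1/a}\le p\le n^a$.

**Table 1.** The price of error control

| Design | Procedure | Added term | Critical $k$ |
|---|---|---|---|
| independent predictors | deterministic allowance | $k\log(p)/n$ | $(n/\log n)^{1/2}$ |
| independent predictors | optimal (Theorem 7) | $(k\log(p/n))^{1/2}/n^{3/4}$ | $n^{1/2}$ |
| replicated design | Theorems 5 and 9 | $k^{3/4}\log^{1/4}(p/k)/n$ | $n^{2/3}(\log n)^{1/3}$ |
| any design | any (Theorem 1) | at least $k^{3/4}/n$ | at most $(n\log n)^{2/3}$ |

**3.1. Conclusions.** Selection by testing is intrinsically harder than selection alone when $k$ is much larger than $(n\log n)^{2/3}$. Between $n^{1/2}$ and $n^{2/3}$ the difference depends on the design. Classical criteria for supersaturated designs make the columns as nearly orthogonal as possible [5]. By Remark 2 and Theorem 5, this loses a power of $n$ in the present problem whenever $k=n^\gamma$ with $1/2<\gamma<1$.

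The exponents in the last two rows of Table 1 agree. We have not determined whether the factor $\log^{1/4}(p/k)$ between them is necessary.

## 4. Appendix

Besides the Hoeffding, Bernstein and Gaussian concentration inequalities, we use three published facts.

(F1) Let $W$ be an $N\times p$ matrix with i.i.d. standard normal or random sign entries. If $N\ge C\delta^{-2}s\log(ep/s)$, then $W/\sqrt N$ is an $(s,\delta)$-isometry with probability at least $1-2e^{-c\delta^2N}$ [10, Theorem 9.2]. This gives the matrix $U$.

(F2) If $N$ is a power of two and $f$ is a polynomial of odd degree over $\mathbb F_N$, then $|\sum_{z\in\mathbb F_N}(-1)^{\operatorname{Tr}f(z)}|\le(\deg f-1)\sqrt N$ [15, Theorem 5.38]. The matrix $V$ has entries $(-1)^{\operatorname{Tr}f(z)}$. Its rows are indexed by $z$, and its columns by $p$ distinct polynomials of the form $\sum_{i=1}^{\lceil a\rceil+1}c_iz^{2i-1}$.

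(F3) If $m/n\to\infty$, all singular values of an $n\times m$ standard Gaussian matrix equal $(1+o_P(1))\sqrt m$ [10, Theorem 9.26].

Below, $Z$ is a standard normal vector independent of everything else, and a star marks an independent copy.

*Proof of Theorem 1.* We construct a mixture of $k$-sparse models without variable $j$ which is close in total variation to the model $te_j$. The construction combines Maurey's sampling method [18] with a potential argument of the kind used in correlation rounding [2].

Let $P$ be the projection onto the row space of $\mathbb X$. Since $\operatorname{tr}P\le n$, at least half of the indices satisfy $P_{jj}\le2n/p\le1/2$. Fix such a $j$. From $\mathbb X(\mathbf I-P)e_j=0$ we get

$$X_j=\sum_{l\ne j}g_lX_l,\qquad g_l=\frac{P_{lj}}{1-P_{jj}},\qquad\|g\|_2^2=\frac{P_{jj}}{1-P_{jj}}\le\frac{4n}p.$$

The numbers $q_l=|g_l|/(2\sqrt n)$ satisfy $\sum q_l^2\le1/p$, and hence $\sum q_l\le1$. Put $x_l=X_l/\sqrt n$. Let $\zeta$ equal $\operatorname{sign}(g_l)x_l$ with probability $q_l$, and zero with the remaining probability. Under $\beta=te_j$ we have $\mathbb Y/\sigma\sim N(\theta,\mathbf I)$, where

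$$\theta=R\,\mathbb E\zeta,\qquad R=2nt/\sigma.$$

For a set $J$ not containing $j$, let $H_J$ be the projection onto the orthogonal complement of $\{x_l:l\in J\}$. Put $f(J)=\mathbb E\langle H_J\zeta,H_J\zeta^*\rangle^2$. We claim that

$$f(J)\le\eta^2\quad\text{for some }J\text{ with }|J|\le\lfloor k/2\rfloor.\tag{10}$$

First, $f(\emptyset)\le\varrho^2+1/p$. Next, if $f(J)>0$, then by averaging some $l\ne j$ satisfies $\mathbb E\langle H_J\zeta,H_Jx_l\rangle^2\ge f(J)$. Adding $l$ to $J$ lowers $\mathbb E\|H_J\zeta\|_2^2$ by

$$\mathbb E\langle H_J\zeta,H_Jx_l\rangle^2/\|H_Jx_l\|_2^2\ge f(J).$$

We start from $J=\emptyset$, where $\mathbb E\|\zeta\|_2^2\le1$, and repeat this step. One of the first $\lfloor k/2\rfloor+1$ sets must have $f(J)\le1/(\lfloor k/2\rfloor+1)\le2/k$. This proves (10).

Fix this $J$ and write $H=H_J$, $K=\lceil k/2\rceil$, $\tau=R/K$. If $\tau>1/2$, then $16\eta R^2/k>k\eta\ge1$ and (6) is trivial. So let $\tau\le1/2$. Take independent copies $\zeta_1,\dots,\zeta_K$ of $\zeta$, put $\bar\zeta_i=H(\zeta_i-\mathbb E\zeta)$, and define

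$$\Theta=(\mathbf I-H)\theta+\tau\sum_{i=1}^KH\zeta_i=\theta+\tau\sum_{i=1}^K\bar\zeta_i.$$

The first expression is a linear combination of the columns in $J$ and the sampled columns. Hence $\sigma\Theta=\mathbb X\beta$ for a random $\beta\in B_k$ with $\beta_j=0$.

The variable $\langle\bar\zeta_1,\bar\zeta_2\rangle$ has mean zero and absolute value at most $4$. The covariance matrix of $H\zeta$ is dominated by its second moment matrix, so

$$\mathbb E\langle\bar\zeta_1,\bar\zeta_2\rangle^2=\|\operatorname{Cov}(H\zeta)\|_F^2\le f(J)\le\eta^2.$$

Since $e^z\le1+z+z^2$ for $|z|\le1$, the $\chi^2$ divergence of the law of $\tau\bar\zeta_1+Z$ from that of $Z$ is

$$\mathbb E\exp(\tau^2\langle\bar\zeta_1,\bar\zeta_2\rangle)-1\le\tau^4\eta^2.$$

Their total variation distance is thus at most $\tau^2\eta/2$. Adding an independent vector cannot increase this distance. Removing the $K$ summands one at a time, we obtain

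$$d_{\rm TV}(\Theta+Z,\theta+Z)\le K\tau^2\eta/2\le\eta R^2/k.$$

When $\mathbb Y/\sigma=\Theta+Z$, the event $\{\hat I=\{j\}\}$ has probability at most $\alpha$. This gives (6). The last assertion follows from $\eta\le(2/k)^{1/2}$ and $64\sqrt2/14^2<1/2$. ∎

The following deterministic lemma describes Step 1.

LEMMA 10. *Let $0<\kappa\le1/2$, $\lambda>0$, $|I_0|\le k$, and let $M$ be a $(3k,\kappa/4)$-isometry. Let $b^\circ$ be the least squares coefficient vector of $y$ on the columns in $I_0$, and put $z^\circ=b^\circ+M'(y-Mb^\circ)$. If $|z_l^\circ|\ge(1+\kappa)\lambda$ on $I_0$ and $|z_l^\circ|\le(1-\kappa)\lambda$ off $I_0$, then $S=I_0$.*

*Proof.* The normal equations give $z^\circ=b^\circ$ on $I_0$. Let $b$ be an iterate and put

$$z=b+M'(y-Mb)=z^\circ+e,\qquad e=(\mathbf I-M'M)(b-b^\circ).$$

Let $A$ be the support of $T(z)$. We bound the entries of $T(z)-b^\circ$.

- For $l\in A\cap I_0$, the entry is $e_l$.
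- For $l\in A\setminus I_0$, we have $|z_l^\circ|\le(1-\kappa)|z_l|$, so $|z_l|\le|e_l|/\kappa$.
- For $l\in I_0\setminus A$ with $|z_l|\le\lambda$, we have $|z_l^\circ|\le(1+\kappa)|e_l|/\kappa$.
- If some $l\in I_0\setminus A$ has $|z_l|>\lambda$, then $|A|=k$. Such indices can therefore be matched with distinct $i\in A\setminus I_0$, and $|z_l^\circ|\le|e_l|+|z_i|\le|e_l|+|e_i|/\kappa$.

Summing squares and using the isometry property, we get

$$\|T(z)-b^\circ\|_2\le(2/\kappa)\|e_{A\cup I_0}\|_2\le\tfrac12\|b-b^\circ\|_2.$$

Since $\|b^\circ\|_2\le2\|y\|_2$, the last iterate is at distance less than $\lambda$ from $b^\circ$. The non-zero entries of both vectors exceed $\lambda$ in absolute value, so their supports agree. ∎

In the model (1), if $M$ is a $(3k,\delta_1)$-isometry, then

$$z_l^\circ-\beta_l=v_l'\varepsilon^{(1)}/\sqrt{n_1},\qquad\|v_l\|_2^2\le(1-\delta_1)^{-1}.\tag{11}$$

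Here $v_l=M_{I_0}(M_{I_0}'M_{I_0})^{-1}e_l$ for $l\in I_0$. For $l\notin I_0$, the vector $v_l$ is the residual of $M_l$ after projection onto the columns in $I_0$.

*Proof of Proposition 3.* We condition on the first subsample, so that $S$ is fixed. Put $W=\Pi\mathbb X^{(2)}/\sqrt m$ and

$$\bar\beta=\mathbb E\tilde\beta,\qquad g=\beta-\bar\beta,\qquad\rho^2=m\|Wg\|_2^2/\sigma^2.$$

Then $Q$ has c.d.f. $F_{D-|S|,\rho^2}$, where $D-|S|\ge k$ by (B). As $F_{d,u}$ decreases in $u$, we have $\mathbb P(\hat\rho<\rho)\le\alpha'$.

The vector $g_{S^c}=\beta_{S^c}$ is $k$-sparse, and $W_S'Wg=0$. By (B),

$$(1-\delta)\|g_S\|_2^2\le\|Wg_S\|_2^2=-\langle Wg_S,Wg_{S^c}\rangle\le\delta\|g_S\|_2\|g_{S^c}\|_2.$$

Applying (B) also to $g$, we obtain

$$\|\beta_{S^c}\|_2\le\frac{\sigma\rho}{\sqrt{m(1-\delta)}},\qquad\|g\|_1\le\frac{\sqrt k\,\|\beta_{S^c}\|_2}{1-\delta}\le\sigma L\rho.\tag{12}$$

Let $a_j=\mathbb X^{(2)\prime}w_j-e_j$. Then

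$$\hat\beta_j-\beta_j=a_j'g+\tilde w_j'\varepsilon^{(2)},\qquad\tilde w_j=w_j-m^{-1/2}W_S(W_S'W_S)^{-1}(a_j)_S.\tag{13}$$

By (B), (C) and (12), we have $\|\tilde w_j\|_2\le v$ and $|a_j'g|\le\sigma\mu L\rho$.

On the event $\{\hat\rho\ge\rho\}$, every $j\in S\setminus I_0$ therefore satisfies

$$\pi_j\ge2\big(1-\Phi(|\tilde w_j'\varepsilon^{(2)}|/(\sigma v))\big).$$

The right side is stochastically no smaller than a uniform variable. Holm's procedure makes a false rejection only if $\pi_j\le\alpha''/|S\setminus I_0|$ for some $j\in S\setminus I_0$. A union bound gives the level $\alpha'+\alpha''$.

Now let $\beta\in B_k(t)$. By (A) and (11), $\|z^\circ-\beta\|_\infty\le\lambda/2$ with probability at least $1-1/p$. In that case Lemma 10 with $\kappa=1/2$ gives $S=I_0$.

Given $S=I_0$, we have $g=0$ and $\rho=0$, so $\mathbb P(\hat\rho^2\le u)\ge G(u)$. With probability at least $1-\alpha''$,

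$$\max_{j\in S}|\tilde w_j'\varepsilon^{(2)}|\le\sigma v\sqrt{2\log(k/\alpha'')}.$$

On these two events (7) implies $\pi_j\le\alpha''/k$ for all $j\in S$, and hence $\hat I=I_0$. ∎

*Proof of Theorem 5.* We first note that

$$G(u)\to1\quad\text{if }D\to\infty,\ h\to\infty,\ \alpha'=h^{-2},\ u=h^2\sqrt D.\tag{14}$$

Indeed, Chebyshev's inequality gives

$$F_{d,u}^{-1}(\alpha')\ge d+u-h\sqrt{2D+4u}=d+(1-o(1))u,$$

whereas a central $\chi^2_d$ variable equals $d+O_P(\sqrt D)$.

In Example 4 we have $D\to\infty$, $n_1\asymp n$, $\mu L=O(\sqrt k/n)$ and $v=O(n^{-1/2})$. For $u=h_n^2\sqrt D$, condition (8) therefore implies (7). It remains to apply Proposition 3. ∎

*Proof of Theorem 6.* Take $U$ and $D$ from Example 4. Choose $\gamma\to0$ so slowly that $D=o(\gamma n)$ and $k^2D=o(\gamma^4n^2)$. Let $\mathbb X^{(2)}$ consist of $\lfloor\gamma n/D\rfloor$ copies of $U$. Then (B) holds with $m\sim\gamma n$.

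The other $n_1\sim n$ rows form $\mathbb X^{(1)}$. By (F1) and Hoeffding's inequality, their signs can be chosen so that $M$ is a $(3k,\delta_1)$-isometry with $\delta_1\to0$ and

$$\varrho_1:=\max_{j\ne l}|M_j'M_l|\le3\sqrt{\log(p)/n_1}.$$

Put $\kappa=\vartheta/20$ and $\ell=\sigma\sqrt{2\log(p)/n_1}$. Run Step 1 with $\lambda=(1+4\kappa)\ell$, and compute $\hat\rho$ in Step 2 with $\alpha'=\gamma$. Let $\hat b$ be the least squares coefficient vector of $y$ on the columns of $M$ in $S$. Set $\hat I=S$ if

$$\hat\rho^2\le\sqrt D/\gamma\quad\text{and}\quad|\hat b_l|\ge\lambda\text{ for all }l\in S,\tag{15}$$

and $\hat I=\emptyset$ otherwise. All estimates below are uniform in $\beta$.

*Consistency.* In (11) we now have $\|v_l\|_2\le1$ off $I_0$. Hence, with probability tending to one, $|z_l^\circ|\le\ell$ off $I_0$, and

$$|z_l^\circ-\beta_l|\le\sigma\sqrt{2\log(k)/n_1}+\kappa\ell\quad\text{on }I_0.$$

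For $\beta\in B_k(t)$ and large $n$, this gives $|z_l^\circ|\ge(1+9\kappa)\ell\ge(1+\kappa)\lambda$ on $I_0$. Also $\ell\le(1-\kappa)\lambda$. By Lemma 10, $S=I_0$ and $\hat b=z^\circ$ on $S$. In view of (14), both parts of (15) hold with probability tending to one.

*Level.* Let $\beta\in B_k$ and put $I^\circ=\{l:|\beta_l|\ge\kappa\ell\}$. Regress the noise on the columns in this non-random set:

$$\varepsilon^{(1)}/\sqrt{n_1}=Mc^\circ+e^\circ,\qquad\operatorname{supp}c^\circ\subset I^\circ,\qquad M_{I^\circ}'e^\circ=0.$$

With probability tending to one,

$$\|M'e^\circ\|_\infty\le\ell,\qquad\|c^\circ\|_\infty\le2\ell,\qquad\hat\rho\ge\rho.$$

We show that on this event (15) implies $S\subset I^\circ$. This suffices because $I^\circ\subset I_0$.

Put $b=\beta+c^\circ$. Then $y=Mb+e^\circ$, and $|b_l|\le3|\beta_l|/\kappa$ for all $l$. By (12) and (15),

$$\|b_{S^c}\|_2=O\big(\sigma D^{1/4}/(\gamma\sqrt n)\big).$$

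With $\Gamma=M_S'M_S$ we have

$$\hat b=b_S+c+\Gamma^{-1}M_S'e^\circ,\qquad c=\Gamma^{-1}M_S'Mb_{S^c}.$$

The isometry property gives $\|c\|_2\le\|b_{S^c}\|_2$. Since $\Gamma$ has unit diagonal, the equation $\Gamma c=M_S'Mb_{S^c}$ yields

$$\|c\|_\infty\le\varrho_1(\|b_{S^c}\|_1+\|c\|_1)\le2\varrho_1\sqrt k\,\|b_{S^c}\|_2=o(\ell).$$

Let $A=S\setminus I^\circ$. The vector $M_S'e^\circ$ vanishes off $A$, so its norm is at most $\ell\sqrt{|A|}$. On $A$ we have $|b_l|<\kappa\ell$. Therefore

$$\|\hat b_A\|_2\le(1+\kappa+o(1))\,\ell\sqrt{|A|}.$$

But (15) gives $\|\hat b_A\|_2\ge(1+4\kappa)\ell\sqrt{|A|}$. Hence $A$ is empty for large $n$. ∎

*Proof of Theorem 7.* Put $\mu_0=\sqrt{2\log(p/n)/n}$. Then (9) reads

$$t^2=\sigma^2\mu_0^2\,(k/n)\,x\sqrt{2n}.\tag{16}$$

*Attainability.* The assumptions imply $\sigma^2\log(p)/n=o(t^2)$. We can thus choose $n_1=o(n)$ with $k\log p=o(n_1)$ and $\lambda=o(t)$. Put $n_2=n-n_1$. By (F1), with probability tending to one (A) holds, and so does (B) with $\Pi=\mathbf I$, $D=m=n_2$ and some $\delta\to0$.

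We verify (C) with $\mu=(1+2\kappa)\mu_0$, for any fixed $\kappa>0$. Let $W=\mathbb X^{(2)}/\sqrt{n_2}$. By (F1), with probability tending to one $W$ is an $(s,1/2)$-isometry for some $s\asymp\mu_0^{-2}$. Split any $g\in\mathbb R^p$ into blocks of $s$ entries, in decreasing order of absolute value. The Euclidean norms of the blocks after the first sum to at most $\|g\|_1/\sqrt s$. Hence

$$\|g\|_2\le2\|Wg\|_2+3\|g\|_1/\sqrt s\le2\|Wg\|_2+C\mu_0\|g\|_1.$$

Let $c_j=W'W_j/\|W_j\|_2^2-e_j$. Its $j$th entry is zero. Given $W_j$, its other entries are i.i.d. centred normal, with variance $(1+o_P(1))/n$ uniformly in $j$. Let $r_j$ be the result of soft thresholding $c_j$ at $(1+\kappa)\mu_0$.

Since $\mathbb E(|Z_1|-z)_+^2\le e^{-z^2/2}$, with probability tending to one we have $\mathbb E(\|r_j\|_2^2\mid W_j)\le2(p/n)^{-\kappa}$ for all $j$. The norm $\|r_j\|_2$ is an $O(n^{-1/2})$-Lipschitz function of a standard normal vector, and $\log p=o(n)$. Gaussian concentration gives $\max_j\|r_j\|_2=o_P(1)$. Thus, with probability tending to one, for all $j$ and $g$,

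$$g'c_j\le(1+\kappa)\mu_0\|g\|_1+\|r_j\|_2\|g\|_2\le\mu\|g\|_1+\|Wg\|_2.$$

The right side is the support function of the compact convex set $\{b+W'f:\|b\|_\infty\le\mu,\ \|f\|_2\le1\}$. So $\|c_j-W'f_j\|_\infty\le\mu$ for some $f_j$ of norm at most one. The vectors

$$w_j=n_2^{-1/2}\big(W_j/\|W_j\|_2^2-f_j\big)$$

satisfy (C) with $\omega=O(n^{-1/2})$. Consequently $v=O(n^{-1/2})$ as well.

Take $\alpha''=p^{-6}$, $\alpha'=\alpha-\alpha''$ and $u=x_1\sqrt{2n}$ with $0<x_1<x$. By (16), condition (7) holds for small $\kappa$ and large $n$. The normal approximation to the $\chi^2$ laws gives $G(u)\to\Phi(x_1-\Phi^{-1}(1-\alpha))$. We apply Proposition 3 and let $x_1\uparrow x$.

*Optimality.* Now let $W=\mathbb X/\sqrt n$ and $e=W_1/\|W_1\|_2$. All columns of $W$ have norm $1+o_P(1)$. For $l\ge2$ write $W_l=c_le+y_l$ with $y_l\perp e$. Given $e$, the variables $c_l\sim N(0,1/n)$ and $y_l\sim N(0,(\mathbf I-ee')/n)$ are all independent.

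Let $J$ index the $m=\lceil n\log n\rceil$ largest values of $|c_l|$. After changing signs of columns, we may assume $c_l>0$ on $J$. Since $\log(p/m)\sim\log(p/n)\asymp\log p$, normal tail estimates give

$$\min_{l\in J}c_l\ge(1-o_P(1))\mu_0,\qquad\max_{l\in J}c_l=O_P(\mu_0).$$

Let $Y_J$ be the matrix with columns $y_l$, $l\in J$. Let $g^\circ\in\mathbb R^J$ have all entries $1/m$, and let $g$ be its projection onto the kernel of $Y_J$. This kernel is a uniformly distributed subspace of codimension $n-1$, so $\mathbb E\|g-g^\circ\|_2^2=(n-1)/m^2$. It follows that

$$\|g-g^\circ\|_2=o_P(m^{-1/2}),\qquad\|g\|_1\le\sqrt m\,\|g\|_2\le1.$$

Moreover, $\sum_lg_lW_l=\bar ce$ with $\bar c\ge(1-o_P(1))\mu_0$.

Let $\zeta$ equal $\operatorname{sign}(g_l)W_l$ with probability $|g_l|$, and zero with the remaining probability. Then $\mathbb E\zeta=\bar ce$. We claim that

$$\|\operatorname{Cov}\zeta-\mathbf I/n\|_F=o_P(n^{-1/2}).$$

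On $e^\perp$, the covariance is $Y_JY_J'/m+\sum_lf_ly_ly_l'$, where $f_l=|g_l|-1/m$. By (F3), the first term differs from $\mathbf I/n$ by $o_P(n^{-1/2})$ in Frobenius norm. The squared Frobenius norm of the second term is

$$\sum_{l,i}f_lf_i\langle y_l,y_i\rangle^2\le\|f\|_2^2\max_l\|Y_J'y_l\|_2^2=o_P(1/m)\,O_P(m/n).$$

The variance along $e$ is $O_P(\mu_0^2)$. The cross covariance $\sum_l|g_l|c_ly_l$ has norm $O_P(\mu_0/\sqrt n)$, again by (F3). This proves the claim.

Put $\theta=tX_1/\sigma$ and define $\tau$ by $k\tau\,\mathbb E\zeta=\theta$. By (16),

$$k\tau^2\le(1+o_P(1))\,x\sqrt{2n},$$

and so $\tau=o_P(1)$. Let $\Theta=\tau\sum_{i=1}^k\zeta_i$, where the $\zeta_i$ are independent copies of $\zeta$. Then $\sigma\Theta=\mathbb X\beta$ for a random $\beta\in B_k$ with $\beta_1=0$.

We compare $A=\tau(\zeta-\mathbb E\zeta)$ with an independent $B\sim N(0,\tau^2\mathbf I/n)$. The Cauchy–Schwarz inequality with respect to the law of $Z$ gives

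$$\begin{aligned}4\,d_{\rm TV}(A+Z,B+Z)^2&\le\mathbb Ee^{\langle A,A^*\rangle}-2\,\mathbb Ee^{\langle A,B\rangle}+\mathbb Ee^{\langle B,B^*\rangle}\\&=\sum_{i\ge2}\frac{\|\mathbb EA^{\otimes i}-\mathbb EB^{\otimes i}\|_F^2}{i!}.\end{aligned}$$

By the claim, the term $i=2$ is $o_P(\tau^4/n)$. With probability tending to one $\|A\|_2\le2\tau$, and then for $i\ge3$,

$$\|\mathbb EA^{\otimes i}\|_F^2=\mathbb E\langle A,A^*\rangle^i\le(4\tau^2)^{i-2}\,\tau^4\|\operatorname{Cov}\zeta\|_F^2.$$

Also

$$\sum_{i\ge3}\frac{\|\mathbb EB^{\otimes i}\|_F^2}{i!}=\Big(1-\frac{\tau^4}{n^2}\Big)^{-n/2}-1-\frac{\tau^4}{2n}=O(\tau^8/n^2).$$

Hence $d_{\rm TV}(A+Z,B+Z)=o_P(\tau^2/\sqrt n)$. Replacing the $k$ summands one at a time, we obtain

$$d_{\rm TV}\big(\Theta+Z,\ N(\theta,(1+k\tau^2/n)\mathbf I)\big)=o_P(1).\tag{17}$$

For any procedure of level $\alpha$, the event $\{\hat I=\{1\}\}$ is thus a test of size at most $\alpha+o_P(1)$ of the normal law in (17) against $N(\theta,\mathbf I)$. The Neyman–Pearson test rejects for small values of $\|\mathbb Y/\sigma-\theta\|_2^2$. Its power is

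$$\Phi\big(k\tau^2/\sqrt{2n}-\Phi^{-1}(1-\alpha)\big)+o_P(1)\le\Phi\big(x-\Phi^{-1}(1-\alpha)\big)+o_P(1).$$

Since $te_1\in B_k(t)$, the proof is complete. ∎

*Proof of Theorem 9.* Fix an odd integer $q\ge4a$. Take the design of Example 4 with $\lfloor n/(2q)\rfloor$ rows and with $a+1$ in place of $a$. Replace each row $x'$ by $q$ copies of $x'$ and $q$ copies of $-x'$, and add unused rows to reach $n$.

Half the difference of the two medians of the responses equals $x'\beta+\xi$. We treat these values as the observations in Example 4. The new errors $\xi$ are i.i.d. and symmetric.

At least $(q+1)/2$ of $q$ errors are as large in absolute value as their median. The median therefore has second moment at most $2\sigma^2$, and

$$\operatorname{Var}\xi\le\sigma^2,\qquad\mathbb P(|\xi|>z\sigma)\le2^{q+1}z^{-(q+1)}.$$

We may thus set to zero all new errors larger than $\sigma n^{1/(4a)}$ in absolute value. This changes the data with probability $o(1)$ and preserves independence, symmetry and the variance bound.

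The vectors $v_l$ in (11) and $\tilde w_j-w_j$ in (13) are constant across the $r$ copies of $U$. The vector $w_j$ has $N\ge r$ entries of equal absolute value, on other coordinates. So every $w$ among the $v_l$ and $\tilde w_j$ satisfies $\|w\|_\infty\le\|w\|_2/\sqrt r$. As $r\ge cn^{1/a}/\log n$, Bernstein's inequality gives, for large $n$,

$$\mathbb P(|w'\xi|>z\sigma\|w\|_2)\le2e^{-z^2/4}\quad\text{for }0\le z\le\log n.\tag{18}$$

We keep Steps 1 and 3 and the fit $\tilde\beta$, with $\alpha'=h_n^{-2}$ and $\alpha''=p^{-6}$. Only $\hat\rho$ is changed. Divide the $r$ copies of $U$ in the second subsample into two halves, with mean responses $\bar Y_1,\bar Y_2\in\mathbb R^D$. Let $H$ project onto the orthogonal complement of the columns of $U_S$, and set

$$Q_1=r\sigma^{-2}\langle H\bar Y_1,H\bar Y_2\rangle,\qquad\hat\rho^2=2(Q_1)_++8\sqrt D/\alpha'.$$

Given $S$, we have $\mathbb EQ_1=\rho^2$ and $\operatorname{Var}Q_1\le4\rho^2+4D$. By Chebyshev's inequality, with probability at least $1-\alpha'$,

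$$|Q_1-\rho^2|\le2(\rho+\sqrt D)/\sqrt{\alpha'}\le\rho^2/2+4\sqrt D/\alpha'.$$

On this event $\hat\rho\ge\rho$. If $\rho=0$, then also $\hat\rho^2\le16h_n^2\sqrt D$.

By (18), with probability tending to one,

$$\|z^\circ-\beta\|_\infty\le\lambda/2,\qquad\max_{j\in S}|\tilde w_j'\xi|\le3\sigma v\sqrt{\log p}.$$

Relations (12) and (13) do not use normality. On the events above, every $j\in S\setminus I_0$ therefore has

$$\pi_j\ge2\big(1-\Phi(3\sqrt{\log p})\big)>p^{-6}$$

for large $n$, and no false rejection occurs.

If moreover $\beta\in B_k(t)$, then Lemma 10 gives $S=I_0$, so $\rho=0$ and $\hat\Delta=O(\sigma h_n\sqrt k\,D^{1/4}/n)$. For a sufficiently large $C$ in (8), we get $|\hat\beta_j|-\hat\Delta\ge4\sigma v\sqrt{\log p}$ for all $j\in S$. Hence $\pi_j\le p^{-8}\le\alpha''/k$ on $S$, and $\hat I=I_0$. All bounds are uniform in $\beta$ and in the error law. ∎
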